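# Sharp bounds on mediated probabilities of causation for ordered mediators and outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotonicity and cross-world ignorability identify the mediated probabilities of causation when the mediator and outcome are binary. We determine what such assumptions imply for graded and time-to-event data. Consider a known acyclic graph of finite ordered variables, each monotone in its parents. When a claimant's mediators are all recorded, two shortest-path computations per variable give sharp bounds for every pathway defined by a set of edges. Under a strictness condition, we characterize when these bounds coincide. For incomplete records, under a pointwise form of cross-world ignorability, we give an exact linear program of size polynomial in the contingency table, and a closed form for chains of unrecorded mediators. We also obtain sharp lower bounds for a real-valued outcome with one continuous mediator, or several that act through a single index. Finally, when responses are monotone in the exposure history and hazards depend only on current exposure, we show that the hazard-based assigned share is a sharp lower bound.

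**Keywords:** Mediation analysis, probability of causation, partial identification, monotonicity, survival analysis

## 1 Introduction

A worker who was exposed to a solvent dies of kidney failure. Her file records a blood pressure category, a stage of kidney disease and a date of death. A court must decide whether the exposure hastened her death, and perhaps whether it did so through her blood pressure. None of the recorded quantities is binary.

Rubinstein, Cuellar and Malinsky [1] formalized such questions and identified the answers for one binary mediator and a binary outcome. They left open non-binary variables, multiple mediators, unknown causal orderings, and departures from cross-world ignorability.

Their argument depends on the variables being binary. Two ordered binary potential outcomes have a joint law fixed by their margins, but with three levels this fails. Nor can the potential outcomes be treated two at a time, because monotonicity ties each pair to all the others. One could optimize over response types, as in [2], but the number of monotone types is doubly exponential in the number of parents.

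Our main observation is that these constraints reduce to distances in a small directed graph built from the observed conditional distributions. We obtain the following results, under the assumptions stated in Sections 3 and 4.

- **Complete records.** Theorem 1 gives sharp bounds for any finite monotone network. Theorem 2 shows that, under a strictness condition, identification requires every mediator that could have transmitted the effect to be binary.
- **Incomplete records.** Under pointwise cross-world ignorability, Theorem 3 gives an exact linear program and Theorem 4 solves chains of any length. A variant of Theorem 3 allows an unknown mediator ordering and a cross-world sensitivity parameter.
- **Survival and continuous data.** Corollary 1 gives conditions under which the assigned share is a sharp lower bound. Theorem 5 gives sharp lower bounds for continuous mediators acting through one index.

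The closest work concerns either binary networks or a single non-binary outcome. Lu et al. [3] identify attribution probabilities in monotone binary networks. Zhou and Sun [4] derive sharp bounds from complete records without monotonicity, and show that binary monotonicity identifies one endpoint. Dawid, Humphreys and Musio [5] solve binary chains, where unrecorded mediators never change the lower bound. Robins and Greenland [6] bound the probability of causation for event times, and ordinal and continuous outcomes under monotonicity are studied in [7–9]. The bounds in [10] cover general outcomes with a mediator, using couplings that need not be monotone. Kawakami and Tian [11] obtain point identification for non-binary variables through rank-preservation assumptions, which we do not make.

We borrow several tools. The extremal coupling of two ordered variables is described in [12, 13], and our Lemma 2 extends it to sequences. Realizing stochastically monotone families by quantiles is standard [14], as is the extremality of quantile couplings along monotone Markov chains [15]. Our extremal tables are Lipschitz extensions in the sense of McShane [16].

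Section 2 reviews earlier results. Section 3 treats finite ordered variables, and Section 4 treats survival and continuous data. Section 5 gives a numerical illustration and Section 6 concludes. Proofs are in the Appendix.

## 2 Background

Every statement is conditional on baseline covariates $X=x$, which we suppress. Let $A$ be a binary exposure. Larger values of the mediator $M$ and outcome $Y$ are worse. Given an exposed claimant's record, define

$$\delta=P(Y(0)<Y\mid\text{record}),\qquad \psi=P(Y(1,M(0))<Y\mid\text{record}),\qquad \zeta=\delta-\psi .$$

For binary monotone variables and the record $A=M=Y=1$, these are the total, indirect and direct probabilities of [1]. Writing $\mu_{am}=P(Y=1\mid A=a,M=m)$ and $\gamma_a=P(M=1\mid A=a)$, that paper shows

$$\psi=\Big(1-\frac{\mu_{10}}{\mu_{11}}\Big)\Big(1-\frac{\gamma_0}{\gamma_1}\Big),\qquad 
\delta=1-\frac{\mu_{00}}{\mu_{11}}\Big(1-\frac{\gamma_0}{\gamma_1}\Big)-\frac{\mu_{01}}{\mu_{11}}\frac{\gamma_0}{\gamma_1}. \tag{1}$$

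Suppose instead that only the densities $p_a$ of $Y(a)$ are known and that $Y(0)\le Y(1)$. The Robins–Greenland bound [6], written pointwise, is

$$P(Y(0)<y\mid Y(1)=y)\ \ge\ \{1-p_0(y)/p_1(y)\}_+ . \tag{2}$$

The *identified set* of an estimand is the set of its values over all models that satisfy the assumptions and reproduce the observed law. Its endpoints are the *sharp* bounds.

## 3 Sharp bounds for ordered variables

### 3.1 Estimands and assumptions

Let $V_0=A,V_1,\dots,V_K=Y$ be the vertices of a known directed acyclic graph, in causal order. The variable $V_j$ takes values in $\{0,\dots,L_j\}$. Let $R_j(u)$ be its potential value when its parents are set to $u$. Let $V_j(a)$ be its value when the exposure is set to $a$.

Following Pearl [17], we specify a pathway by a set $g$ of edges. Put $V_0^g=0$ and

$$V_j^g=R_j(u),\qquad u_i=\begin{cases}V_i^g&\text{if the edge } i\to j \text{ is in } g,\\ V_i(1)&\text{otherwise.}\end{cases}$$

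Thus the exposure is withdrawn along $g$ only. For a claimant with outcome $y$ and a level $1\le c\le y$, define

$$\theta_g(c)=P(Y^g<c\mid\text{record}).$$

With $c=y$, taking all edges gives $\delta$, and taking all edges except $A\to Y$ gives $\psi$. Smaller values of $c$ ask whether the harm was substantial.

**Assumption 1 (Consistency).** $V_j=R_j(V_{\mathrm{pa}(j)})$.

**Assumption 2 (Monotonicity).** $R_j(u)\le R_j(u')$ whenever $u\le u'$ coordinatewise.

**Assumption 3 (Exposure ignorability).** $A\perp(R_1,\dots,R_K)$.

**Assumption 4 (Pointwise cross-world ignorability).** $R_j(u)\perp(R_1,\dots,R_{j-1})$ for each $j$ and $u$.

**Assumption 5 (Positivity).** Both exposure levels and all parent configurations have positive probability.

The joint form of cross-world ignorability used in [1] is stronger than Assumption 4.

**Assumption 4′ (Joint cross-world ignorability).** The maps $R_1,\dots,R_K$ are mutually independent.

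*Remark 1.* With one binary mediator, Assumption 2 adds $Y(0,1)\ge Y(0,0)$ to the monotonicity conditions of [1], where this inequality is discussed as optional. Section 4.2 does without it.

Under Assumptions 1–5, the data identify the *table*

$$S_j(u,c)=P(R_j(u)\ge c)=P(V_j\ge c\mid V_{\mathrm{pa}(j)}=u),\qquad c=0,\dots,L_j+1.$$

Conversely, these tables and the law of $A$ determine the observed law.

### 3.2 Complete records

Order the cells of a table by $(u,c)\preceq(u',c')$ if $u\le u'$ and $c\ge c'$. Then $S_j$ is nondecreasing in this order. Whenever $z\preceq z'$, draw

- an edge $z\to z'$ of length $S_j(z')-S_j(z)$;
- an edge $z'\to z$ of length zero.

Let $d_j(z,z')$ be the length of a shortest directed path from $z$ to $z'$.

Fix a record $V=v$ of positive probability, with $v_0=1$. Let $u_j^*$ be the recorded parent values of $V_j$, and let $p_j=P(V_j=v_j\mid V_{\mathrm{pa}(j)}=u_j^*)$. Define

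$$Q_j^+(u,c)=\min\Big\{1,\frac{d_j\big((u_j^*,v_j+1),(u,c)\big)}{p_j}\Big\},\qquad
Q_j^-(u,c)=\Big\{1-\frac{d_j\big((u,c),(u_j^*,v_j)\big)}{p_j}\Big\}_+ .$$

**Lemma 1.** *Every monotone random map $R_j$ with table $S_j$ satisfies*

$$Q_j^-(u,c)\le P\big(R_j(u)\ge c\mid R_j(u_j^*)=v_j\big)\le Q_j^+(u,c).$$

*For each $\alpha\in[0,1]$, one such map makes this probability equal to $\alpha Q_j^++(1-\alpha)Q_j^-$ at all cells simultaneously.*

In particular, $Q_j^\pm(u,\cdot)$ are survival functions that are nondecreasing in $u$. Use them to generate two sequences $V^+$ and $V^-$. Set $V_0^\pm=0$, and draw $V_j^\pm$ from $Q_j^\pm(u,\cdot)$, where $u_i=V_i^\pm$ if $i\to j$ is in $g$ and $u_i=v_i$ otherwise. Write $Y^\pm=V_K^\pm$.

**Theorem 1 (Sharp bounds).** *Under Assumptions 1–5, the identified set for $\theta_g(c)$ given a complete record is*

$$\big[\,P(Y^+<c),\ P(Y^-<c)\,\big].$$

*For the given record, one model attains the lower endpoint for all $g$ and $c$, and another attains the upper endpoint for all $g$ and $c$. The same conclusions hold under Assumption 4′.*

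Each variable requires two shortest-path computations, on a graph with one vertex per cell of its table. The endpoints are then ordinary Bayesian network probabilities.

For a binary variable with $v_j=1$ and $u\le u_j^*$, both $Q_j^\pm(u,1)$ equal the risk ratio $S_j(u,1)/S_j(u_j^*,1)$. This recovers (1).

### 3.3 Identification

Call a directed path from $A$ to $Y$ *live* if its edges lie in $g$ and every mediator on it has $v_j>0$. Call the observed law *strict* if all conditional cell probabilities are positive and $S_j(u,c)<S_j(u',c)$ whenever $u\le u'$, $u\ne u'$ and $1\le c\le L_j$.

**Theorem 2 (Identification).** *Suppose Assumptions 1–5 hold, with or without 4′, the law is strict, and the record is complete. If there is no live path, then $\theta_g(c)=0$. Otherwise, $\theta_g(c)$ is point identified if and only if every mediator on a live path is binary and $c$ is the highest level of $Y$.*

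Under these conditions, the restriction to binary mediators in [1] is therefore necessary for a formula like (1).

### 3.4 Incomplete records

Now let the record be any observable event of positive probability among the exposed. Put $W_j=(V_j(0),V_j^g,V_j(1))$. The probability of the record is known, so each estimand is linear in the law $q$ of $W=(W_1,\dots,W_K)$. This includes $\zeta$ when $g$ is the indirect pathway.

A *table of mass $p$* is a function $N(u,c)$ that is nondecreasing in $u$ and nonincreasing in $c$, with $N(u,0)=p$ and $N(u,L+1)=0$.

**Theorem 3 (Arbitrary records).**

*(a) Under Assumptions 1–5, a law $q$ is attainable if and only if, for every $j$ and $w_{\le j}$, there is a table $N_j^{w_{\le j}}$ of mass $q(w_{\le j})$ such that:*

1. *at each of the three parent values determined by $w_{<j}$, all its mass is on the level prescribed by $w_j$;*
2. $\sum_{w_j}N_j^{w_{\le j}}=q(w_{<j})S_j$.

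*(b) Suppose instead that the mediator vector $M$ has no known ordering, that $M(0)\le M(1)$, and that $Y(a,m)$ is monotone. Keep consistency, exposure ignorability and positivity. Replace cross-world ignorability by*

$$Y(a,m)\perp M(a),\qquad P\big(Y(a,m)=y\mid M(0),M(1)\big)\le\Gamma\,P(Y(a,m)=y) \tag{3}$$

*for all $a,m,y$. Here $\Gamma\ge1$, and $\Gamma=\infty$ removes the inequality.*

*A law $q$ for $W=(M(0),M(1),Y(0),Y(1,M(0)),Y(1))$ is attainable if and only if it has ordered mediators with the observed margins, and there are outcome tables $N^w$ of mass $q(w)$ satisfying condition 1 and (3). In (3), read $N^w((a,m),c)$ as $P(W=w,Y(a,m)\ge c)$, with the law of $Y(a,m)$ fixed by $S_K$.*

All these constraints are linear. If the observed contingency table has $n$ cells, the sharp bounds solve linear programs with $O(Kn^4)$ unknowns.

For a chain $A\to V_1\to\dots\to Y$, the solution is explicit. For parent values $u\le u'$, define two laws $\Pi_j^\pm(\cdot\mid u,u')$ on pairs $(v,v')$ by

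$$\Pi_j^+(v\ge c,\ v'<c'\mid u,u')=d_j\big((u',c'),(u,c)\big),$$

$$\Pi_j^-(v\ge c,\ v'<c'\mid u,u')=\{S_j(u,c)-S_j(u',c')\}_+ .$$

Start a Markov chain of pairs at $(0,1)$ and apply $\Pi_1^\pm,\dots,\Pi_K^\pm$. Let $\pi^\pm(y)$ be its probability of ending at $(y,y)$.

**Theorem 4 (Chains).** *Under Assumptions 1–5, the $\Pi_j^\pm$ are probability laws. Given only $A=1$ and $Y=y$, the identified set for $\delta$ is*

$$\Big[\,1-\frac{\pi^+(y)}{P(Y=y\mid A=1)},\ \ 1-\frac{\pi^-(y)}{P(Y=y\mid A=1)}\,\Big].$$

*Each endpoint is attained for all $y$ by a single model. Under Assumption 4′ the interval remains valid, the upper endpoint is sharp, and the lower endpoint is sharp if there is one mediator.*

## 4 Time-to-event and continuous data

### 4.1 The assigned share

Compensation schemes often use the assigned share $1-h_t(0)/h_t(1)$, where $h_t(a)$ is the hazard at time $t$ under exposure $a$. It is not in general the probability of causation [6, 18]. It can exceed the sharp bound (2), so it need not even be conservative.

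Theorem 1 and its proof are unchanged if $A$ is a vector of binary exposures, all equal to one for the claimant. Let $u_r$ collect the exposure and mediators in period $r=1,\dots,t$. Treat the event time $T$ as a single ordered outcome $Y=(t+1-T)_+$, whose parents are the whole history. No independence between the outcome responses in different periods is assumed.

**Corollary 1.** *Suppose Assumptions 1–5 hold for histories, and the hazard in period $r$ under history $u$ is a function $h_r(u_r)$ of the current values alone. Consider a claimant exposed throughout, with recorded history $u^*$ and $T=t$. The sharp lower bound on $\theta_g(1)$, the probability that exposure hastened the event along $g$, is*

$$1-\frac{E\,h_t(U_t^+)}{h_t(u_t^*)},$$

*where $U^+$ is the history fed to the outcome in the sequence $V^+$. With no mediators and $g$ containing all edges, this is the assigned share.*

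Monotonicity here covers histories in which exposure stops or starts. When such histories are observed, the condition on the hazards is testable.

### 4.2 Continuous mediators and outcomes

Let $M\in[0,1]^k$ and $Y\in\mathbb R$. No causal ordering of the mediators is needed. We use the conditions of [1], read for real values.

**Assumption 6.** Consistency holds, $M(0)\le M(1)$, and $Y(a,m)\le Y(1,m')$ whenever $m\le m'$. The exposure, the pair $(M(0),M(1))$, and the jointly measurable process $Y(\cdot,\cdot)$ are mutually independent.

**Assumption 7.** The laws $G_a$ of $M(a)$ have full support. Each $Y(a,m)$ has a density $f_{am}(y)$ with respect to a $\sigma$-finite measure $\nu$, continuous in $m$. Moreover $f_{1m}=\phi_{s(m)}$, where $s$ is a continuous nondecreasing function onto $[0,1]$ and $\phi_t(y)$ is continuous in $t$.

The index condition concerns only the observed law, and is automatic for $k=1$. The measure $\nu$ may have atoms, for example at the end of follow-up. For $m_0\le m_1$, put

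$$b_\psi(m_0,m_1,y)=\min_{s(m_0)\le t\le s(m_1)}\phi_t(y),\qquad b_\delta=\min\{f_{0m_0}(y),\,b_\psi\}.$$

**Theorem 5 (Continuous data).** *Suppose Assumptions 6 and 7 hold.*

*(a) For a record $A=1$, $(M,Y)\in D$ of positive probability, the sharp lower bound on $\theta\in\{\psi,\delta\}$ is*

$$1-\frac{\sup_\pi\iint 1\{(m_1,y)\in D\}\,b_\theta(m_0,m_1,y)\,\nu(dy)\,\pi(dm_0,dm_1)}{P((M,Y)\in D\mid A=1)},$$

*where $\pi$ ranges over couplings of $G_0$ and $G_1$ with $m_0\le m_1$.*

*(b) Let $k=1$, let the distribution functions $G_a$ be continuous, and put $H=G_0-G_1$. Then, for almost every $y$,*

$$P\big(Y(1,M(0))<y\mid Y(1)=y\big)\ \ge\ \frac1{p_1(y)}\int_0^\infty\sum_I\Big\{H(\inf I)-\inf_I H\Big\}\,d\ell, \tag{4}$$

*where $I$ ranges over the connected components of $\{m:f_{1m}(y)>\ell\}$. One model attains equality for almost every $y$.*

*Remark 2.* Suppose there is no direct effect. Replacing $\inf_IH$ by $H(\sup I)$ turns the integral in (4) into $p_1(y)-p_0(y)$. Hence (4) is at least as large as (2).

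The gap can be almost one. Rescale the mediator to $[0,3]$. Given $M=m$, let $Y-m$ have density $2\sin^2(\pi x)/N$ on $[0,N]$, for an integer $N>3$. Let $M(0)$ and $M(1)$ be uniform on $[0,1]$ and $[2,3]$, each mixed with weight $\epsilon$ of the uniform law on $[0,3]$. Then $b_\psi=0$ whenever $m_0\le1$ and $m_1\ge2$. Averaged over the exposed, (4) is at least $1-2\epsilon$, while (2) is at most $3/N$.

## 5 Illustration

Consider a chain $A\to M\to Y$ with three levels for $M$ and $Y$. The law of $M$ is $(0.6,0.3,0.1)$ without exposure and $(0.1,0.2,0.7)$ with exposure. The laws of $Y$ given $M=0,1,2$ are

$$(0.6,0.3,0.1),\qquad(0.5,0.1,0.4),\qquad(0.1,0.4,0.5).$$

An exposed claimant has $Y=1$.

| Information used | Identified set for $\delta$ |
|---|---|
| Exposure and outcome data only | $[8/33,\ 29/33]\approx[0.24,\ 0.88]$ |
| Mediator studied, but not recorded for the claimant | $[18/33,\ 26/33]\approx[0.55,\ 0.79]$ |
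| Claimant's record shows $M=2$ | $[9/14,\ 6/7]\approx[0.64,\ 0.86]$ |

For the last row, the outcome path $(2,2)\to(1,2)\to(1,1)\to(0,1)$ has length $0.1$. It expresses the fact that anyone with outcome 1 at both $m=0$ and $m=2$ also has outcome 1 at $m=1$. Thus $Q^+(0,1)=Q^+(1,1)=1/4$ for the outcome. Without exposure the mediator would have stayed at 2 with probability $1/7$, so the lower bound is $(6/7)(3/4)$.

The second row shows that an unrecorded mediator can move the lower bound past one half. In binary chains it cannot move the lower bound at all [5].

## 6 Conclusion

Beyond binary data, monotonicity and cross-world ignorability usually do not identify the mediated probabilities of causation. Their implications can still be computed exactly, and can settle a question on the balance of probabilities.

Several problems remain. Under the joint Assumption 4′, we have not shown that Theorem 3(a) is sharp, or that the lower bound of Theorem 4 is sharp with two or more mediators. The extremal models in Theorem 1 depend on the record, so claims about a class of claimants should use Theorem 3. For several continuous mediators we require a single index. Finally, we have treated the observed law as known. The bounds involve minima, so inference will need methods for non-smooth functionals.

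## Appendix: Proofs

### A.1 Two basic facts

**Splitting.** Suppose $S=\sum_iN_i$, where $N_i$ is a table of mass $p_i$. Draw a label $I$ with probabilities $p_i$, draw $U$ uniformly on $(0,p_I)$, and set

$$R(u)=\max\{c:N_I(u,c)\ge U\}.$$

Then $R$ is monotone and $P(I=i,R(u)\ge c)=N_i(u,c)$. In particular, $R$ has table $S$.

**Path inequality.** Let $R$ be monotone with table $S$, and put $E_{(u,c)}=\{R(u)\ge c\}$. For each edge $z\to z'$, the probability $P(E_{z'}\setminus E_z)$ equals the length of the edge. A union bound along a shortest path gives, for any two cells,

$$\{S(z')-S(z)\}_+\le P(E_{z'}\setminus E_z)\le d(z,z'). \tag{5}$$

### A.2 Complete records

*Proof of Lemma 1.* Drop the subscript $j$. Let $z_0=(u^*,v+1)$ and $z_1=(u^*,v)$. The conditioning event is $B=E_{z_1}\setminus E_{z_0}$. By (5),

$$P(B\cap E_z)\le d(z_0,z),\qquad P(B\setminus E_z)\le d(z,z_1).$$

This proves the bounds.

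For attainment, let $N=pQ^+$ or $N=pQ^-$. If $z\preceq z'$, then $d(z',z)=0$ and $d(z,z')=S(z')-S(z)$. The triangle inequality gives

$$0\le N(z')-N(z)\le S(z')-S(z), \tag{6}$$

since truncation to $[0,p]$ preserves these inequalities. Also $N(z_0)=0$ and $N(z_1)=p$, because $d(z_0,z_1)=p$.

It follows that $N(u^*,0)=p$ and $N(u^*,L+1)=0$. By (6), both $N(u,0)$ and $N(u,L+1)$ are constant in $u$. Hence $N$ and $S-N$ are tables of masses $p$ and $1-p$. The same holds for convex combinations of the two choices of $N$.

Apply splitting to $S=N+(S-N)$. The first label forces $R(u^*)=v$ and has probability $p$, so it coincides with $B$ almost surely. Therefore $P(E_z\mid B)=N(z)/p$. ∎

*Proof of Theorem 1.* By Assumption 3 we may ignore the conditioning on $A$. The record is then $B=\bigcap_jB_j$, where $B_j=\{R_j(u_j^*)=v_j\}$. Let $\mathcal F_j=\sigma(R_1,\dots,R_j)$.

Each $B_i$ is independent of $\mathcal F_{i-1}$. Conditioning on $B_{j+1},\dots,B_K$ therefore leaves the law of $(R_1,\dots,R_j)$ unchanged. Given $\mathcal F_{j-1}$, the map $R_j$ is monotone with table $S_j$. Lemma 1 yields

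$$Q_j^-(u,c)\le P(R_j(u)\ge c\mid\mathcal F_{j-1},B)\le Q_j^+(u,c). \tag{7}$$

Let $F_j(x_1,\dots,x_j)$ be the probability that $Y^+\ge c$ when the sequence $V^+$ is continued from the values $x_1,\dots,x_j$. Each $Q_i^+$ is stochastically nondecreasing in $u$, so backward induction shows that $F_j$ is nondecreasing. The input to $R_j$ is $\mathcal F_{j-1}$-measurable, so (7) gives

$$E[F_j(V_{\le j}^g)\mid B]\le E[F_{j-1}(V_{<j}^g)\mid B].$$

Iterating gives $P(Y^g\ge c\mid B)\le P(Y^+\ge c)$. The argument for $Y^-$ is symmetric.

For sharpness, take independent maps from Lemma 1 with a common $\alpha$, independent of $A$. This model satisfies Assumption 4′ and reproduces the observed law. Given $B$, the maps remain independent and have tables $\alpha Q_j^++(1-\alpha)Q_j^-$. The choices $\alpha=1$ and $\alpha=0$ attain the two endpoints for every $g$ and $c$. Continuity in $\alpha$ gives all intermediate values. ∎

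*Proof of Theorem 2.* Monotonicity gives $V_j^g\le v_j$. A strict inequality requires $v_j>0$ and a changed parent whose edge lies in $g$. Hence $Y^g=y$ if there is no live path.

For the same reason, every input to a variable on a live path is either constant or comes from a live path. Under the stated condition, each variable on a live path is recorded at its top level, and only the event $R_j(u)=L_j$ matters. For $u\le u_j^*$ this event implies $B_j$. Its conditional probability is therefore $S_j(u,L_j)/p_j$ in every model, and the endpoints of Theorem 1 agree.

Conversely, suppose the condition fails. Choose either a non-binary mediator $j$ on a live path, with $e=1$, or $j=K$, with $e=c<L_K$. In both cases $1\le e\le v_j$ and $e<L_j$. So there is a level $b\ge e$ with $b\ne v_j$.

By strictness, subtracting from $S_i$ a small multiple of the table of a uniformly random monotone map leaves a table. Thus each $S_i$ is realized by a law giving positive mass to every monotone map.

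For $x\le x'$, let $R^{x,x'}(u)$ equal $x'$ if $u\ge u_j^*$ and $x$ otherwise. In the law for $R_j$, remove mass $\epsilon$ from each of $R^{e-1,v_j}$ and $R^{e,b}$, and add it to each of $R^{e,v_j}$ and $R^{e-1,b}$. This preserves $S_j$. It raises $P(R_j(u)\ge e,B_j)$ by $\epsilon$ for every $u$ strictly below $u_j^*$. Hence $Q_j^+(u,e)>Q_j^-(u,e)$ for all such $u$.

Now compare two models with independent maps. Use the full-support laws for $i\ne j$, and the two extremal laws for $j$. Given $B$, generate both extremal maps from the same uniform variable. They are then ordered pointwise, and so are the two values of $Y^g$.

Fix a live path through $j$. With positive probability given $B$, both of the following hold:

- every map off the path is constant at its recorded value;
- every map $i\ne j$ on the path equals $v_i\cdot1\{\text{its predecessor on the path is positive}\}$.

On this event the input to $R_j$ is a fixed $u$ strictly below $u_j^*$, and $Y^g\ge c$ exactly when $R_j(u)\ge e$. The two models therefore give different values of $\theta_g(c)$. ∎

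*Proof of Corollary 1.* For $u\le u^*$, let $u^\circ=(u_1^*,\dots,u_{t-1}^*,u_t)$. Since $u\le u^\circ\le u^*$, the event $T(u)=T(u^*)=t$ implies $T(u^\circ)=t$. Hence

$$P(T(u)=t\mid T(u^*)=t)\le\frac{P(T(u^\circ)=t)}{P(T(u^*)=t)}=\frac{h_t(u_t)}{h_t(u_t^*)}.$$

Comparing histories that agree with $u^*$ before period $r$ shows that $h_r$ is nondecreasing. With independent uniform variables $\xi_r$, the map $T(u)=\min\{r:\xi_r\le h_r(u_r)\}$ is therefore monotone. It has the given hazards and attains equality. Thus $Q_K^+(u,1)=h_t(u_t)/h_t(u_t^*)$, and Theorem 1 applies. ∎

### A.3 Incomplete records

*Proof of Theorem 3.* For necessity in (a), take

$$N_j^{w_{\le j}}(u,c)=P(W_{\le j}=w_{\le j},\ R_j(u)\ge c).$$

Condition 1 holds by the definition of $W_j$. Condition 2 holds by Assumption 4.

For sufficiency, generate the maps in order, with fresh randomness at each step. Given $W_{<j}=w_{<j}$, apply splitting to $S_j=\sum_{w_j}N_j^{w_{\le j}}/q(w_{<j})$. By condition 1 the label equals $W_j$, so $W$ has law $q$. The conditional table of $R_j$ given all earlier maps is $S_j$, which is Assumption 4. Draw $A$ independently.

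In (b), necessity follows in the same way. For sufficiency, draw $W$ from $q$ and generate the outcome map from $N^W$ by splitting. Condition 1 makes the map agree with $W$. The remaining constraints give (3) and the observed law. ∎

**Lemma 2.** *Let the parent values form a chain. There are monotone maps with table $S$ for which*

$$P(R(u)\ge c,\ R(u')<c')=d\big((u',c'),(u,c)\big) \tag{8}$$

*holds simultaneously in either of the following senses:*

*(i) for a given $u'$, all $u\le u'$, and all $c,c'$;*

*(ii) for given $c,c'$ and all $u\le u'$.*

*Proof.* (i) Put $N_{c'}(u',c)=\{S(u',c)-S(u',c')\}_+$. For $u<u'$, define recursively

$$N_{c'}(u,c)=\min_{i\ge c}\{N_{c'}(u+1,i)+S(u,c)-S(u,i)\}.$$

This is the length of a path from $(u',c')$ to $(u,c)$. By induction, $N_0=0$ and $N_{L+1}=S$.

We claim that $\Delta_{c'}=N_{c'+1}-N_{c'}$ is a table on $\{u\le u'\}$. At $u'$ it equals $P(R(u')=c')\,1\{c\le c'\}$. Suppose $\Delta_{c'}(u+1,\cdot)$ is nonnegative and nonincreasing. Put $w_i=S(u,i)-N_{c'}(u+1,i)$. Then

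$$\Delta_{c'}(u,c)=\max_{i\ge c}w_i-\max_{i\ge c}\{w_i-\Delta_{c'}(u+1,i)\},$$

which lies in $[0,\Delta_{c'}(u+1,c)]$. Separating the term $i=c$ in both maxima gives

$$\Delta_{c'}(u,c)\ge\min\{\Delta_{c'}(u,c+1),\ \Delta_{c'}(u+1,c)\}=\Delta_{c'}(u,c+1).$$

Finally, the numbers $\Delta_{c'}(u,0)$ are nondecreasing in $u$ and sum to one over $c'$, so they are constant in $u$. This proves the claim.

Apply splitting to $S=\sum_{c'}\Delta_{c'}$. The label is $R(u')$, so the left side of (8) equals $N_{c'}(u,c)$. This is at least the shortest-path distance, and (5) forces equality. Extend $R$ beyond $u'$ by successive quantile couplings.

(ii) The inverse map $R^{-1}(c)=\#\{u:R(u)<c\}$, for $1\le c\le L$, is monotone. It determines $R$, and the two tables determine each other. For $1\le c<c'\le L$, apply (i) to $R^{-1}$ at $c'$. This maximizes $P(R(u)<c,R(u')\ge c')$ for all $u,u'$ at once.

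That probability differs from the left side of (8) by a constant fixed by $S$. So the left side of (8) is also maximized, and its maximum is the distance, by (i). For all other $c,c'$, the left side of (8) is the same for every $R$ with table $S$. ∎

*Proof of Theorem 4.* Lemma 2(i) shows that $\Pi_j^+$ is a probability law. The law $\Pi_j^-$ is the quantile coupling.

Let $\mathcal C$ be the cone of functions on ordered pairs generated by the indicators $1\{v\ge c,\ v'<c'\}$. By (5), for $F\in\mathcal C$ and any monotone $R_j$ with table $S_j$,

$$\Pi_j^-F(u,u')\le E\,F(R_j(u),R_j(u'))\le\Pi_j^+F(u,u'). \tag{9}$$

Both operators preserve $\mathcal C$. Indeed, for a generating indicator $F$, one random map attains the upper bound in (9) at all $u\le u'$, by Lemma 2(ii). The quantile map does the same for the lower bound. For each realization of a monotone map, $F(R(u),R(u'))$ is again a generating indicator.

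On ordered pairs, $1\{v=v'=y\}=1\{v\ge y,\ v'<y+1\}$ belongs to $\mathcal C$. Apply (9) conditionally on the earlier maps, for $j=K,\dots,1$. This gives

$$\pi^-(y)\le P(Y(0)=Y(1)=y)\le\pi^+(y).$$

Independent quantile maps attain $\pi^-$. To attain $\pi^+$, draw $R_j$ from Lemma 2(i) with $u'=V_{j-1}(1)$. Its conditional table is always $S_j$, so Assumption 4 holds. Mixing the two constructions at each step gives the intermediate values.

With one mediator, use Lemma 2(i) for the mediator and, independently, Lemma 2(ii) for the outcome. This attains $\pi^+(y)$ under Assumption 4′. ∎

### A.4 Continuous data

*Proof of Theorem 5.* Write $b(t,t',y)=\min_{t\le r\le t'}\phi_r(y)$.

**Validity.** Fix $m_0\le m_1$. If $Y(1,m_0)=Y(1,m_1)=y$, then $Y(1,m)=y$ along the segment between them. On that segment $s$ takes every value in $[s(m_0),s(m_1)]$. By continuity of $\phi$ and a countable dense set of these values, the measure $P(Y(1,m_0)=Y(1,m_1)\in dy)$ has density at most $b_\psi$.

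Since $Y(0,m_0)\le Y(1,m_0)\le Y(1,m_1)$, the measure $P(Y(0,m_0)=Y(1,m_1)\in dy)$ has density at most $b_\delta$. Independence and Fubini's theorem give the bounds in (a).

For sharpness, we construct one outcome process that attains both densities for all pairs. We use the following fact: if a density $f'$ stochastically dominates $f$, then $(f'-f)_+$ dominates $(f-f')_+$, because the same function $\min(f,f')$ has been subtracted from both.

**A finite grid.** The family $\phi_t$ is stochastically nondecreasing, as one sees along the diagonal of the cube. On a grid $t_1<\dots<t_n$, draw $(R_1,\ell_1)$ uniformly from the region under the graph of $\phi_{t_1}$.

At step $i$, keep the point if $\ell_i\le\phi_{t_{i+1}}(R_i)$. The rejected points have sub-density $(\phi_{t_i}-\phi_{t_{i+1}})_+$. Move them upward by the quantile coupling with $(\phi_{t_{i+1}}-\phi_{t_i})_+$. Draw the new height uniformly between the two graphs.

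The resulting point is uniform under $\phi_{t_{i+1}}$. A point at $y$ stays fixed from $t_i$ to $t_j$ whenever its height is at most $b(t_i,t_j,y)$. Thus $R$ is nondecreasing and

$$P(R(t)=R(t')\in dy)\ge b(t,t',y)\,\nu(dy). \tag{10}$$

**The continuum.** Take dyadic grids. The margins are fixed, so a subsequence converges in finite-dimensional distributions to a nondecreasing process on the dyadic rationals. Inequality (10) says that a bivariate law is at least a fixed measure on the diagonal, and weak limits preserve this.

Extend $R$ by right limits. By Scheffé's lemma the margins are continuous in $t$. Hence $R$ has the required margins and is almost surely continuous at each fixed $t$. Fatou's lemma extends (10) to all $t\le t'$, and the validity argument gives equality. Set $Y(1,m)=R(s(m))$.

**The unexposed responses.** Fix $m$ and put $t=s(m)$. Let $\tau=\sup\{t'\ge t:R(t')=R(t)\}$. Given $R(t)=y$, we have $P(\tau\ge t')=b(t,t',y)/\phi_t(y)$.

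Select the fraction $\min\{1,f_{0m}(y)/\phi_t(y)\}$ with the largest $\tau$, breaking ties at random, and set $Y(0,m)=y$ on that event. On its complement, move downward by the quantile coupling of $(f_{1m}-f_{0m})_+$ with $(f_{0m}-f_{1m})_+$. These randomized quantile transforms are jointly measurable in $m$.

The selected event is nested with the events $\{\tau\ge t'\}$, so the density $b_\delta$ is attained. Drawing the mediators independently from any admissible $\pi$ proves (a).

**The closed form.** For $k=1$ we may take $s(m)=m$. Then

$$b_\psi=\int_0^\infty\sum_I1\{m_0,m_1\in I\}\,d\ell,\qquad p_1(y)=\int_0^\infty\sum_IP(M(1)\in I)\,d\ell.$$

Let $I$ have endpoints $l<r$. For every $z\in[l,r]$, the event that both mediators lie in $I$ is almost surely contained in $\{l<M(0)\le z\}\cup\{z<M(1)\le r\}$. Therefore

$$P(M(0)\in I,\ M(1)\in I)\le P(M(1)\in I)-H(l)+\min_{[l,r]}H. \tag{11}$$

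This proves (4). By [12, 13], stochastically ordered laws admit a coupling with $M(0)\le M(1)$ and

$$P(M(0)\le l,\ M(1)\le r)=G_0(l)-\inf_{[l,r]}H\qquad\text{for all } l\le r.$$

This coupling gives equality in (11) for every interval. Together with the outcome process above, it attains (4). ∎
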